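# Solving a homogeneous feasibility problem at a cost governed by the mean depth of its variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the system $Ax=0$, $x>0$ with $n$ variables, the *depth* of a variable is, roughly, the number of times Chubanov's method can halve its column. The bounds for interior-point methods multiply the cost of a full linear system by the largest depth. We replace the largest depth by a power mean. A deterministic algorithm with classical linear algebra needs $O(n^3M_{1/3}\log^2n)$ operations, where $M_p$ is the power mean of order $p$ of the depths. If $k$ variables have depth at most $L$ and the others have logarithmic depth, this is $n^3+k^3L$ up to logarithmic factors, and the $k$ variables need not be known. For every $\theta\le3$ above the matrix multiplication exponent, a second algorithm needs $O(n^\theta(M_{1/\theta}+h)\log^2n)$ expected operations, where $h$ exceeds neither $n$ nor the largest depth. For infeasible systems the depths are truncated at a given threshold. All bounds count operations on real numbers, including square roots, logarithms and exponentials.

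**Keywords:** linear feasibility; rescaling; condition measure; arithmetic complexity

## 1. Introduction

The subject of this paper is the feasibility problem

$$\text{find } x\in\mathbf R^n\quad\text{subject to}\quad Ax=0,\ x>0, \tag{1}$$

for a real $m\times n$ matrix $A$ of rank $m$, with $n\ge2$.

Chubanov [4] solves (1) by alternating two activities. A Basic Procedure searches for a solution or for a cut $x_k\le\frac12$ that is valid in the unit cube. After a cut, a Main Algorithm halves column $k$. Roos [17] sharpened the cuts and halved a whole set $J$ of columns at once. Both obtain $O(n^4L)$ operations for an integer matrix of bit size $L$. Roos left open how the analysis can profit from large sets $J$. Related rescaling methods appear in [6,16].

How often column $i$ can be halved is determined by

$$\sigma_i=\max\{x_i: Ax=0,\ x\in[0,1]^n\}.$$

Fix a threshold $\tau\in(0,1]$. To *solve (1) with threshold $\tau$* means to return a solution or an index $k$ with $\sigma_k<\tau$. For integer $A$ there is a $\tau=2^{-O(L)}$ such that each $\sigma_i$ is zero or at least $\tau$ [19], so the second outcome proves infeasibility. If (1) is known to be feasible, our algorithms can omit the tests that involve $\tau$, and the bounds hold with $\tau=\min_i\sigma_i$.

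We define the *depth* of variable $i$ and the power means of the depths by

$$\ell_i=\ln\frac{4n}{\max(\sigma_i,\tau)},\qquad M_p=\Big(\frac1n\sum_{i=1}^n\ell_i^{\,p}\Big)^{1/p},\qquad M_\infty=\max_i\ell_i .$$

Recall that $M_p$ is non-decreasing in $p$.

The analysis in [17] yields $O(n^4M_1)$ operations. Interior-point methods need $O(n^3M_\infty)$ operations [8,20], and Anstreicher [1] saved a logarithmic factor. With fast matrix multiplication, of exponent $\omega$, the work in [3,5] has led to the expected bound $n^{\omega+o(1)}M_\infty$ of Jiang, Kyng and Zöcklein [10]. Volumetric cutting plane methods, at $O(n^2)$ operations per cut [9], point to a bound of order $n^3M_1$. In all these bounds one deep variable costs at least $n^2$ operations per unit of depth. A recent preprint [21] gives a strongly polynomial bound of degree 50, which is not comparable with them. We state all bounds in terms of $n$ and do not exploit a small $m$.

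We show that the cost of a unit of depth can be made to depend on the number of variables that are that deep. Let $\ell_{[1]}\ge\dots\ge\ell_{[n]}$ be the sorted depths, put $\ell_{[n+1]}=0$, and let

$$h=\min_{0\le k\le n}\big(k+\ell_{[k+1]}\big)\le\min(n,M_\infty).$$

Table 1 lists our results. None of the algorithms needs to know the depths.

**Table 1.** Operations needed to solve (1) with threshold $\tau$, where $\omega<\theta\le3$. The last column assumes $k\ge1$ variables of depth $L$ and all others of depth $O(\log n)$, and omits factors $\log n$.

| Method | Matrix products | Bound | $k$ deep variables |
|---|---|---|---|
| [4,17] | classical | $n^4M_1$ | $n^4+n^3kL$ |
| [8,20] | classical | $n^3M_\infty$ | $n^3L$ |
| Theorem 6.3 | classical | $n^3M_{1/3}\log^2n$ | $n^3+k^3L$ |
| [10], expected | fast | $n^\theta M_\infty$ | $n^\theta L$ |
| Theorem 3.4 | fast | $n^{2.53}M_1$ | $n^{2.53}+n^{1.53}kL$ |
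| Theorem 7.5, expected | fast | $n^\theta(M_{1/\theta}+h)\log^2n$ | $n^\theta\min(k,L)+k^\theta L$ |

Up to logarithmic factors, Theorems 6.3 and 7.5 are never worse than the corresponding interior-point bounds, and they can be better by factors $n^3$ and $n^\theta$. They gain nothing when all depths are equal. By Lemma 2.2, $n^3M_{1/3}$ is within logarithmic factors of $\max_k k^3\ell_{[k]}$. This is the classical bound for a system of only $k$ variables of depth $\ell_{[k]}$, for the worst $k$.

Throughout, an operation is an arithmetic operation or comparison on real numbers, a square root, a logarithm or an exponential. We do not analyse the bit sizes of intermediate numbers.

Several ingredients are known. Our potential function modifies the one that Khachiyan and Kalantari [12] used for matrix scaling. Partial updating is due to Karmarkar [11], and Mizuno [15] gave an $O(n^3L)$ method with one rank-one update per iteration. Our recursive calls follow the pattern of multigrid cycles. Section 7 uses the counters of Misra and Gries [14], with a tail estimate of the kind proved in [2].

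Section 2 collects some inequalities. Section 3 introduces the potential function and obtains the arithmetic mean. Sections 4–6 lower it to $M_{1/3}$ and extend the result to solutions of maximum support. Section 7 combines large sets $J$ with fast matrix multiplication, and Section 8 lists what remains open.

## 2. Preliminaries

The null space and row space of $A$ are $\mathcal N_A$ and $\mathcal R_A$. The orthogonal projection onto $\mathcal N_A$ is $P_A$, or simply $P$. The all-one vector is $\mathbf 1$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. We write $[s]^+=\max(s,0)$ and $\ln^+s=[\ln s]^+$, with $\ln^+0=0$. Note that $\ell_i\ge\ln 4n>1$.

The first lemma comes from [4] and from inequality (9) and the proof of Lemma 6.1 in [17].

**Lemma 2.1**

(i) *If $y\ge0$ and $x\in\mathcal N_A\cap[0,1]^n$, then $x_ky_k\le\sqrt n\,\|Py\|$ for all $k$. Hence $\sigma_ky_k\le\sqrt n\,\|Py\|$.*

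(ii) *If $D=\operatorname{diag}(d)$ with $0<d\le\mathbf 1$, then $\|P_{AD}Dy\|\le\|P_Ay\|$ for all $y$.*

*Proof* For (i), $x_ky_k\le x^Ty=x^TPy\le\sqrt n\|Py\|$. For (ii), $D(y-P_Ay)$ lies in $\mathcal R_{AD}$, so $P_{AD}Dy=P_{AD}DP_Ay$. Neither $P_{AD}$ nor $D$ increases norms. ■

**Lemma 2.2** *Let $\theta\ge1$ and $\Lambda=\max_k k^\theta\ell_{[k]}$. Then*

$$\sum_k k^{\theta-1}\ell_{[k]}\le n^\theta M_{1/\theta},\qquad \Lambda\le n^\theta M_{1/\theta}\le(1+\ln n)^\theta\Lambda .$$

*Proof* Put $R=\sum_i\ell_i^{1/\theta}$, so that $R^\theta=n^\theta M_{1/\theta}$. We have $k\ell_{[k]}^{1/\theta}\le R$. This gives $\Lambda\le R^\theta$ and $k^{\theta-1}\ell_{[k]}\le R^{\theta-1}\ell_{[k]}^{1/\theta}$. Summing the latter proves the first inequality. Summing $\ell_{[k]}^{1/\theta}\le\Lambda^{1/\theta}/k$ proves the last. ■

## 3. Rescaling one variable at a time

Fix $p\in\{\frac13,1\}$ and put $R=\sum_i\ell_i^{\,p}\ge n$. For $s>0$ define

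$$w(s)=(1+\ln^+s)^{p-1},\qquad b(s)=-\int_1^s\frac{w(\xi)}{\xi}\,d\xi .$$

The function $b$ is convex and satisfies

$$b(s)\ge-3(1+\ln^+s)^p. \tag{2}$$

For $p=1$ it is the logarithmic barrier. For $p=\frac13$ the weight $w$ of a variable decreases as the variable grows.

Near a *centre* $u>0$ we replace $b$ by the quadratic function

$$q(s,u)=b(u)-w(u)\frac{s-u}{u}+2w(u)\frac{(s-u)^2}{u^2}.$$

The interval $[\frac78u,\frac98u]$ is the *window* of $u$.

**Lemma 3.1** *If $s$ is in the window of $u$, then $\partial q/\partial s\le-w(u)/(2u)$ and $q(s,u)\ge b(s)=q(s,s)$. If $s$ is an endpoint of the window, then $q(s,u)\ge b(s)+w(u)/128$.*

*Proof* The first claim follows from $\partial q/\partial s=(4s/u-5)\,w(u)/u$.

For $\xi\ne1$ we have $b''(\xi)\le2w(\xi)/\xi^2$. Since $w$ is non-increasing and $\xi w(\xi)$ is non-decreasing, $w(\xi)\le\frac87w(u)$ on the window. Thus $b''\le2(\frac87)^3w(u)/u^2<3w(u)/u^2$ there. As $b'$ is continuous, Taylor's formula gives

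$$q(s,u)-b(s)\ge\tfrac12w(u)(s-u)^2/u^2 ,$$

which implies the other claims. ■

For vectors $y$ and $u>0$ our potential function is

$$\Phi(y,u)=\tfrac12\|Py\|^2+\sum_{i=1}^nq(y_i,u_i).$$

It is a strictly convex quadratic function of $y$. Its minimizer $\hat y(u)$ solves

$$H\hat y=g,\qquad H=P+\operatorname{diag}\big(4w(u_i)/u_i^2\big),\quad g_i=5w(u_i)/u_i. \tag{3}$$

We call $(y,u)$ *admissible* if each $y_i$ is in the window of $u_i$. To *recentre* $i$ is to set $u_i=y_i$. This changes one diagonal entry of $H$ and one entry of $g$, and it takes the place of halving a column.

**Lemma 3.2** *If $(\hat y(u),u)$ is admissible, then $x=P\hat y(u)$ solves (1), and $x_i\ge w(u_i)/(2u_i)$ for all $i$.*

*Proof* Clearly $Ax=0$. The optimality condition reads $x_i=-\frac{\partial q}{\partial s}(\hat y_i,u_i)$, so Lemma 3.1 applies. ■

We start at $y=u=\mathbf 1$, where $\Phi\le n/2$, and continue as long as

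$$\tau\max(y)\le\sqrt n\,\|Py\|. \tag{4}$$

If (4) fails for a positive $y$, then by Lemma 2.1 the index $k$ of a largest entry has $\sigma_k<\tau$.

**Lemma 3.3** *Put $\lambda_i=\ell_i+\ln(13R)$. Then $\sum_i\lambda_i^p\le6R$. If $(y,u)$ is admissible, satisfies (4) and has $\Phi(y,u)\le n/2$, then*

$$\|Py\|\le13R,\qquad 1+\ln^+u_i\le\lambda_i\ \text{ for all } i,\qquad \Phi(y,u)\ge-18R .$$

*Proof* We use the subadditivity of $s^p$ and the inequality $(\ln s)^p\le s$ for $s\ge1$. First,

$$n(\ln13R)^p\le n(\ln4n)^p+n\Big(\ln\frac{13R}{4n}\Big)^p\le R+\tfrac{13}4R,$$

which gives $\sum_i\lambda_i^p\le6R$.

Let $\zeta=\|Py\|$. By Lemma 2.1 and (4), $\max(\sigma_i,\tau)\,y_i\le\sqrt n\,\zeta$, so $y_i\le\zeta e^{\ell_i}/4$. Since $u_i\le\frac87y_i$ and $\frac27<e^{-1}$,

$$1+\ln^+\max(y_i,u_i)\le\ell_i+\ln^+\zeta. \tag{5}$$

Lemma 3.1 and (2) now yield

$$\tfrac n2\ge\Phi(y,u)\ge\tfrac12\zeta^2-3\sum_i(\ell_i+\ln^+\zeta)^p. \tag{6}$$

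If $\zeta\ge1$, this implies $\frac12\zeta^2\le\frac n2+3R+3n\zeta\le\frac{13}2R\zeta$. So $\zeta\le13R$ in all cases. Substituting this into (5) and (6) completes the proof. ■

**Algorithm 1: Single Rescaling**

1. Set $y=u=\mathbf 1$.
2. **While** (4) holds:
   - If $(\hat y(u),u)$ is admissible, return $P\hat y(u)$.
   - Move $y$ towards $\hat y(u)$ as far as admissibility allows.
   - Recentre an index $k$ for which $y_k$ is an endpoint of its window.
3. Return the index of a largest entry of $y$.

**Theorem 3.4** *With $p=1$, Algorithm 1 solves (1) with threshold $\tau$ in $O(nM_1)$ iterations. It needs $O(n^3M_1)$ operations with classical matrix products, and $O(n^{2.53}M_1)$ with fast ones.*

*Proof* Moving towards the minimizer does not increase $\Phi$, and recentring $k$ lowers it by at least $1/128$. By Lemma 3.3 there are $O(R)=O(nM_1)$ iterations.

Recentring $k$ changes $H^{-1}$ by a multiple of $vv^T$, where $v=H^{-1}e_k$, and it changes $\hat y$ by a multiple of $v$. Given $v$, both multipliers cost $O(n)$. An explicit update therefore costs $O(n^2)$.

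For the last bound we delay the updates, as in [18]. We store up to $s=\lceil n^{0.53}\rceil$ rank-one terms separately, so that $v$ costs $O(ns)$. After $s$ iterations we add them to the stored inverse by one product of an $n\times s$ and an $s\times n$ matrix, which takes $O(n^{2.06})$ operations [13]. The cost per iteration is $O(n^{1.53})$. The initial $P$ and $H^{-1}$ cost $O(n^{2.38})$. ■

## 4. Nested basic procedure

In Sections 4–6 we take $p=\frac13$. Recentring a deep variable then gains little, so it must also cost little. To this end we place the variables that have had the largest centres first, and we maintain

$$H=CC^T,\qquad Cc=g,$$

with $C$ upper triangular.

**Lemma 4.1**

(i) *Fix $y_1,\dots,y_j$ and minimize $\Phi(\cdot,u)$ over the other entries. For $k>j$, the entries $y_{j+1},\dots,y_k$ of the minimizer can be computed in $O(k^2)$ operations.*

(ii) *After a change of $u_k$, the pair $C,c$ can be updated in $O(k^2)$ operations.*

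(iii) *The same holds when the variable in position $k$ is moved to an earlier position.*

*Proof* Up to a term independent of $y$, $\Phi=\frac12\|C^Ty-c\|^2$. As $C^T$ is lower triangular, the minimizer in (i) is obtained by forward substitution in the equations $(C^Ty)_i=c_i$ for $i>j$.

Let $C_1$ be the leading $k\times k$ block of $C$, and let $c_1$ consist of the first $k$ entries of $c$. Suppose $H_{kk}$ changes by $\delta$ and $g_k$ by $\delta'$. It suffices to replace $C_1,c_1$ by $\tilde C_1,\tilde c_1$ with

$$\tilde C_1\tilde C_1^T=C_1C_1^T+\delta e_ke_k^T,\qquad \tilde C_1\tilde c_1=C_1c_1+\delta'e_k .$$

The first right-hand side is positive definite, being a Schur complement of the new $H$. So (ii) takes one rank-one modification of a Cholesky factor [7] and one triangular solve.

For (iii), permute the first $k$ rows of $C$ by pointers. This makes $C_1$ upper Hessenberg. Fewer than $k$ plane rotations of its columns restore triangularity, and the same rotations are applied to $c_1$. ■

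Let $N=\lceil\log_2n\rceil$, $I_{-1}=\emptyset$, and $I_a=\{1,\dots,\min(2^a,n)\}$ for $0\le a\le N$. Let $\Phi_a(y,u)$ be the minimum of $\Phi(\cdot,u)$ when the entries of $y$ in $I_a$ are fixed. Thus $\Phi_{a-1}\le\Phi_a$ and $\Phi_N=\Phi$.

The Nested Basic Procedure (NBP) at level $a$ changes $y$ and $u$ only on $I_a$. The other entries of $y$ follow implicitly and may leave their windows. A higher level checks them later and retreats if necessary.

**Algorithm 2: NBP$(a)$**

1. If $a=-1$, return *true*.
2. Store $y^0=y$ and $u^0=u$ on $I_a$.
3. Call NBP$(a-1)$ until it returns *true*, but at most four times.
4. Compute the entries of $y$ in $I_a\setminus I_{a-1}$ from those in $I_{a-1}$ by Lemma 4.1(i).
5. If these entries are in their windows, return the last value obtained in step 3.
6. Take the largest $\alpha\in[0,1)$ for which the entries of $y^0+\alpha(y-y^0)$ in $I_a\setminus I_{a-1}$ are in their windows. Replace $y$ by this vector on $I_a$.
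7. Choose a *blocking index* $k\in I_a\setminus I_{a-1}$, that is, one with $y_k$ at an endpoint of its window.
8. Recentre $k$ and every $i$ with $u_i\ne u_i^0$, updating $C$ and $c$. Return *false*.

**Lemma 4.2** *Suppose the entries of $y$ in $I_a$ are in their windows when NBP$(a)$ starts.*

(i) *They are in their windows when it returns, and $\Phi_a$ has not increased.*

(ii) *If it returns true, then $y$ agrees with $\hat y(u)$ on $I_a$.*

(iii) *Let $\gamma>0$. Suppose every blocking index $k$ chosen during the call, at any level $a'\le a$, satisfies $w(u_k)\ge128\gamma4^{a'}$ when chosen. If the call returns false, then $\Phi_a$ has decreased by at least $\gamma4^a$.*

*Proof* We use induction on $a$, the case $a=-1$ being trivial. Let $(y^1,u^1)$ be the state after step 4. By that step and the induction hypothesis,

$$\Phi_a(y^1,u^1)=\Phi_{a-1}(y^1,u^1)\le\Phi_{a-1}(y^0,u^0)\le\Phi_a(y^0,u^0). \tag{7}$$

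Suppose the call returns in step 5. Then (i) holds. If it returns true, then $y^1$ agrees with $\hat y(u^1)$ on $I_{a-1}$, and hence on $I_a$ by step 4. If it returns false, all four inner calls returned false. Under the assumption of (iii), the middle inequality of (7) then has a gap of at least $4\gamma4^{a-1}$.

Now suppose the call returns in step 8, with $y=(1-\alpha)y^0+\alpha y^1$. Write

$$\Phi_a(y,u)=\Psi(y)+\sum_{i\in I_a}q(y_i,u_i).$$

The function $\Psi$ is a partial minimum of a convex function, hence convex. It depends only on centres outside $I_a$, which have not changed. We claim that each $i\in I_a$ ends in its window and satisfies

$$q(y_i,u_i)\le(1-\alpha)q(y_i^0,u_i^0)+\alpha q(y_i^1,u_i^1). \tag{8}$$

If $u_i^1=u_i^0$, then (8) holds before recentring, by convexity of $q(\cdot,u_i)$. The entry $y_i$ is in its window, by convexity if $i\in I_{a-1}$ and by step 6 otherwise. Recentring the blocking index $k$ lowers its left-hand side by at least a further $w(u_k^0)/128$.

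If $u_i^1\ne u_i^0$, then $i\in I_{a-1}$. So $y_i^0$ and $y_i^1$ lie in the windows of $u_i^0$ and $u_i^1$, respectively. After recentring, the left-hand side of (8) equals $b(y_i)\le(1-\alpha)b(y_i^0)+\alpha b(y_i^1)$. Now (8) follows from Lemma 3.1.

Adding these inequalities and using (7) gives $\Phi_a(y,u)\le\Phi_a(y^0,u^0)-w(u_k^0)/128$. This proves (i) and (iii). ■

## 5. Main algorithm

The Main Algorithm calls the NBP at the top level and reorders the variables between calls. The order is determined by a vector $\bar u$, which records the largest centre that each variable has had at the start of a call.

**Algorithm 3: Main Algorithm**

1. Set $y=u=\bar u=\mathbf 1$ and compute $P$, $C$ and $c$.
2. **While** (4) holds:
   - If NBP$(N)$ returns *true*, return $Py$.
   - Replace $\bar u$ by the entry-wise maximum of $\bar u$ and $u$.
   - Restore the order $\bar u_1\ge\dots\ge\bar u_n$ by insertion sort, using Lemma 4.1(iii).
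3. Return the index of a largest entry of $y$.

By Lemma 4.2, each call of NBP$(N)$ starts from an admissible pair with $\Phi\le n/2$ that satisfies (4). Lemmas 2.1 and 3.2 show that both possible outputs are correct.

## 6. Complexity analysis

We first show that a variable far down the order has a large weight.

**Lemma 6.1** *In Algorithm 3, every blocking index $k$ chosen at level $a$ satisfies $w(u_k)\ge4^a/(256R^2)$.*

*Proof* We have $k>2^{a-1}$. Consider the start of the current call of NBP$(N)$. Lemma 3.3, applied to this start and all earlier ones, gives $1+\ln^+\bar u_i\le\lambda_i$ for all $i$. Since $\bar u$ is sorted, $k(1+\ln^+\bar u_k)^{1/3}\le6R$. At this moment, therefore,

$$1+\ln^+u_k\le(12R/2^a)^3 .$$

During the call, $k$ is recentred only at levels $a$ and higher, and so at most $\frac43\,4^{N-a}$ times. Each new centre is at most $\frac98$ times the largest earlier centre of $k$ in this call. Hence $\ln^+u_k$ never exceeds its initial value by more than

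$$4^{N-a}\le(2n/2^a)^3\le(12R/2^a)^3 .$$

Thus $1+\ln^+u_k\le2(12R/2^a)^3$ throughout. The claim follows because $2^{2/3}\cdot144<256$. ■

**Lemma 6.2** *One pass through the loop of Algorithm 3 takes $O(n^2\log^2n)$ operations.*

*Proof* A centre changes during NBP$(a)$ only if its index is blocking in that call or in one of its descendants. At most $4^{a-j}$ of these calls have level $j$, and their blocking indices are at most $2^j$. So the squares of the changed indices sum to at most $(a+1)4^a$.

By Lemma 4.1, a call at level $a$ therefore costs $O((a+1)4^a)$ outside its recursive calls. There are at most $4^{N-a}$ such calls in a pass, which gives $O(N^24^N)$ in total.

Insertion sort moves only variables whose centre has changed, and each is still in its old position when its turn comes. Its cost is thus $O(N4^N)$. The test (4) costs $O(n^2)$. ■

**Theorem 6.3** *Algorithm 3 solves (1) with threshold $\tau$ in $O(n^3M_{1/3}\log^2n)$ operations. It is deterministic and uses only classical linear algebra.*

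*Proof* By Lemma 6.1, Lemma 4.2(iii) applies with $\gamma=2^{-15}R^{-2}$. Each call of NBP$(N)$ that returns false thus lowers $\Phi$ by at least $\gamma n^2$. By Lemma 3.3 there are $O(R^3/n^2)$ passes. Now use Lemma 6.2 and $R^3=n^3M_{1/3}$. The initialization costs $O(n^3)$. ■

The same algorithm handles systems without a positive solution. After homogenization, the next result covers every integer system $Ax=b$, $x\ge0$.

**Corollary 6.4** *Let $A$ be integer, of bit size $L\ge n$. Define $M_{1/3}$ with $\ell_i=\ln(4n/\sigma_i)$ if $\sigma_i>0$, and $\ell_i=L$ otherwise. A solution of $Ax=0$, $x\ge0$ with maximum support can be found in $O(n^3M_{1/3}\log^2n)$ operations.*

*Proof* Take $\tau=2^{-\kappa L}$ for a sufficiently large absolute constant $\kappa$. By Farkas' lemma and Cramer's rule [19], each $i$ satisfies one of two alternatives. Either $\sigma_i\ge\tau$, or $\sigma_i=0$ and some $v\in\mathcal R_A\cap[0,1]^n$ has $v_i\ge\tau$.

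Put $\varepsilon=\tau^4$. Run Algorithm 3 without the test (4), with $\frac12\varepsilon^2\|y\|^2$ added to $\Phi$. Then $P$ becomes $P+\varepsilon^2I$ in (3). Let $\zeta^2=\|Py\|^2+\varepsilon^2\|y\|^2$. Every $y\ge0$ satisfies $\max(\sigma_i,\varepsilon)y_i\le\sqrt n\,\zeta$, and initially $\zeta^2\le n$ fails by at most $\varepsilon^2n$. So the proof of Lemma 3.3 goes through with this $\zeta$ and threshold $\varepsilon$, up to the values of the constants. The depths for threshold $\varepsilon$ are within a constant factor of those in the statement.

Within the stated bound the algorithm thus finds an admissible pair for which $x=(P+\varepsilon^2I)y$ satisfies $x_i\ge w(u_i)/(2u_i)$. Both $\zeta$ and $1/w(u_i)$ are bounded by fixed polynomials in $\kappa L$.

If $\sigma_i\ge\tau$, then $u_i\le\frac87\sqrt n\,\zeta/\tau$, and so $x_i\ge\tau^2$. If $\sigma_i=0$, then

$$\tau x_i\le v^Tx=\varepsilon^2v^Ty\le\varepsilon\sqrt n\,\zeta,$$

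and so $x_i<\tau^2$. This identifies the maximum support. Deleting the other columns, and any dependent rows, leaves the positive $\sigma_i$ unchanged. A second application of Theorem 6.3 gives the solution. ■

## 7. Cutting many variables at a time

We now return to the cuts of [4,17] and look for large sets $J$. Fix $\theta$ with $\omega<\theta\le3$. Square matrices of order $k$ can then be multiplied and inverted in $O(k^\theta)$ operations.

We use the following consequence of [10, Theorem 1.1]. Consider a feasible linear program in standard form, with $k$ variables and a constraint matrix of full row rank. Suppose its data and the entries of all its feasible points are bounded in absolute value by $B\ge2$, and let $0<\varepsilon<1$. Then $O(k^\theta\log(B/\varepsilon))$ expected operations yield a non-negative point whose objective value is at most $\varepsilon$ above the optimum and whose residual has 1-norm at most $\varepsilon$. For $\theta\ge2.4$ the deterministic algorithm of [3] can be used instead.

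**Lemma 7.1** *Let $f$ be a sum of $O(k)$ terms $[a_j^Ty+b_j]^+$ in $k\le n$ variables, considered on a box. If the coefficients and the box are bounded by $n^{O(1)}$, then $f$ can be minimized to within $\frac18$ in $O(k^\theta\log n)$ expected operations.*

*Proof* Shift the box to $0\le y\le\bar y$, and let $B'$ bound all $|a_j^Ty+b_j|$ on it. Minimize $\sum_js_j$ over non-negative variables subject to

$$y+y'=\bar y,\qquad s_j-s_j'=a_j^Ty+b_j,\qquad s_j+s_j''=B'.$$

Each equation has a variable of its own, and the feasible set is polynomially bounded. Solve this program with $\varepsilon$ a sufficiently small power of $1/n$, and truncate $y$ to the box. ■

### 7.1 Cuts from a working set

Let $\beta=8n$. We maintain bounds $d_i=\beta^{-t_i}\ge\sigma_i$, starting from $d=\mathbf 1$, and put $D=\operatorname{diag}(d)$. For a *working set* $W$ of indices, let $G$ be the principal submatrix of $P_{AD}$ on $W$. Vectors in $\mathbf R^W$ are extended by zeros.

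The *Block Procedure* minimizes

$$F(y)=\sum_{j\in W}[1-y_j]^++\beta^{-2}\mathbf 1^Ty+\beta^7\|Gy\|_1,\qquad y\in\mathbf R^W,\ y\ge0,$$

to within $\frac18$, and returns $J=\{j:y_j\ge\frac12\}$. Since $F(0)\le n$, the minimizers lie in $[0,n\beta^2]^W$. So the cost is $O(|W|^\theta\log n)$ by Lemma 7.1. We then *cut* each $j\in J$, which means that we divide $d_j$ by $\beta$.

The matrix $G$ can be kept up to date without access to the other variables. Suppose $D$ is multiplied by a diagonal matrix $\Delta\le I$ that differs from $I$ only on $W$, and let $\Gamma=\Delta_W^{-2}-I$. Then the new submatrix is

$$\Delta_W^{-1}(I+G\Gamma)^{-1}G\,\Delta_W^{-1}, \tag{9}$$

which costs $O(|W|^\theta)$. To see this, let the columns of $U$ be an orthonormal basis of $\mathcal N_{AD}$, and let $U_W$ consist of the rows in $W$. The new projection is $\Delta^{-1}U(I+U_W^T\Gamma U_W)^{-1}U^T\Delta^{-1}$, and $G=U_WU_W^T$.

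For the analysis we fix a reference vector. Let

$$T=n\beta^{10}/\tau,\qquad Y=\{y:0\le y\le T\mathbf 1,\ \|P_Ay\|\le1\}.$$

Let $y^*$ be the average of $n$ points of $Y$, the $i$-th of which maximizes $y_i$. Then $y^*\in Y$, and $y\le ny^*$ for all $y\in Y$. In particular $y^*>0$. Define

$$\rho_i=\lceil\log_\beta y_i^*\rceil-t_i,\qquad \mu=\max_i\rho_i,\qquad E=\{i:\rho_i>\mu-10\}.$$

By Lemma 2.1, $y_i^*\le n\beta^{10}/\max(\sigma_i,\tau)$. So initially $\rho_i\le13\ell_i$. Each cut of $i$ lowers $\rho_i$ by one.

**Lemma 7.2** *Every $j\in J$ satisfies $\sigma_j\le d_j/\beta$. If $\mu\ge10$ and $E\subseteq W$, then $J$ contains every $j$ with $\rho_j=\mu$.*

*Proof* The computed $y$ has $F(y)\le2n$. Hence

$$\|P_{AD}y\|^2=y^TGy\le\|y\|_1\|Gy\|_1\le4n^2\beta^{-5}.$$

If $x\in\mathcal N_A\cap[0,1]^n$, then $D^{-1}x\in\mathcal N_{AD}\cap[0,1]^n$. For $j\in J$, Lemma 2.1(i) gives $x_j/d_j\le4n^{3/2}\beta^{-5/2}\le1/\beta$.

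For the second claim put $\tilde y=\beta^{1-\mu}Dy^*$. Its entries are at most $\beta$. They exceed 1 where $\rho_j=\mu$, and they are at most $\beta^{-9}$ outside $E$. By Lemma 2.1(ii), $\|P_{AD}\tilde y\|\le\beta^{-9}$. The restriction $y'$ of $\tilde y$ to $W$ therefore has $\|P_{AD}y'\|\le2\sqrt n\,\beta^{-9}$, and

$$\beta^{-2}\mathbf 1^Ty'+\beta^7\|Gy'\|_1\le n/\beta+2n/\beta^2<\tfrac14 .$$

If $\rho_j=\mu$ and $y_j<\frac12$, then $F(y+y')\le F(y)-\frac12+\frac14$. This contradicts the accuracy of $y$. ■

The *Final Test* minimizes $\|(I-P_{AD})x\|_1$ over $[1,\beta^{11}]^n$ to within $\frac18$. It succeeds if $z=P_{AD}x>0$, in which case $Dz$ solves (1).

**Lemma 7.3** *If $\mu<10$ and $\min(d)\ge\tau$, then the Final Test succeeds.*

*Proof* Every $y\in Y$ satisfies $y_i\le ny_i^*\le n\beta^9/d_i<T$. So the upper bounds in $Y$ are never attained. By homogeneity, $y_i\le n\beta^9\|P_Ay\|/d_i$ for all $y\ge0$.

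Let $y$ minimize $\|P_Ay\|$ subject to $y\ge e_i$, and put $x=P_Ay$. The optimality conditions are $x\ge0$ and $x^T(y-e_i)=0$, whence $x_i=\|x\|^2$. The point $x/\|x\|$ shows that $\sigma_i\ge\|x\|\ge d_i/(n\beta^9)$.

Now add $n$ points that attain $\sigma_1,\dots,\sigma_n$, and multiply the sum by $n\beta^9D^{-1}$. The result lies in $\mathcal N_{AD}\cap[1,\beta^{11}]^n$. The minimum in the Final Test is therefore zero, and $z\ge\frac78\mathbf 1$. ■

### 7.2 Choice of the working sets

We want small working sets that contain the unknown set $E$. Variables that stay near the maximum $\mu$ are cut often, so we track the frequently cut variables.

In this section let $N=\lceil\theta\log_2n\rceil$. Each level $a$ with $0\le a<N$ has a capacity $k_a=2^{a/\theta}$ and one counter per variable, initially zero. Let $S_a$ be the set of variables whose counter at level $a$ is positive.

After each call of the Block Procedure we add one to the counters of $J$, at every level. If then $|S_a|>k_a$, we *purge* level $a$ by subtracting one from all its positive counters. A purge removes all newcomers, so it restores $|S_a|\le k_a$.

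**Algorithm 4: Cycle$(a,W,G)$**

1. Apply the Block Procedure to $G$ and cut the resulting set $J$.
2. If $d_k<\tau$ for some $k\in J$, stop the whole computation and return $k$.
3. Update the counters, and update $G$ by (9).
4. If $a>0$, do the following twice:
   - Set $W'=S_0\cup\dots\cup S_{a-1}$.
   - Call Cycle$(a-1,W',G')$, with $G'$ a copy of the submatrix of $G$ on $W'$.
   - Update $G$ by (9).

The complete method repeats Cycle$(N,\{1,\dots,n\},P_{AD})$, followed by the Final Test, until it obtains an answer. A variable enters a set $S_a$ only by being cut. By induction, $W'\subseteq W$, and $d$ changes only on $W$ during a call. So (9) applies. The output is correct by Lemma 7.2, and throughout

$$t_i\le1+\log_\beta\frac1{\max(\sigma_i,\tau)}\le\ell_i. \tag{10}$$

For an integer $\nu\ge10$, *phase $\nu$* consists of the calls of the Block Procedure that start with $\mu=\nu$. These calls are consecutive. A phase is *$a$-bad* if $E\not\subseteq S_a$ at the start of one of its calls.

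**Lemma 7.4** *For $0\le a<N$, the number of $a$-bad phases is at most*

$$23h+\frac4{k_a}\sum_{j>k_a/2}\ell_{[j]} .$$

*Proof* Let $Z$ be the number of purges at level $a$. Each purge lowers more than $k_a/2$ counters of variables that are not among the $\lfloor k_a/2\rfloor$ deepest. By (10),

$$Z\le\frac2{k_a}\sum_{j>k_a/2}\ell_{[j]}.$$

For each $a$-bad phase $\nu$, choose a call of that phase and a variable $i$ that lies in $E\setminus S_a$ when the call starts. Let $\nu_i\ge\nu$ be the phase of the first call that starts with $i\in E$. Then $\nu_i\le13\ell_i+10\le23\ell_i$.

First count the phases with $\nu>\nu_i-20$. For any $k$, the $k$ deepest variables account for at most $20k$ of them. All the others have $\nu\le23\ell_{[k+1]}$. So there are at most $23h$ such phases.

Now let $\nu\le\nu_i-20$. Between the two calls, $\rho_i$ has dropped from more than $\nu_i-10$ to at most $\nu$. Hence $i$ was cut at least

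$$\nu_i-\nu-9\ge\tfrac12(\nu_i-\nu+1)$$

times in between. Its counter is zero at the end, so at least as many purges took place in the phases $\nu,\dots,\nu_i$. This interval thus contains at least half as many purges as phases.

Select the interval of the smallest such $\nu$, then that of the smallest such $\nu$ not yet covered, and so on. The selected intervals are disjoint and cover all phases of the second kind. There are therefore at most $2Z$ of these. ■

**Theorem 7.5** *Let $\omega<\theta\le3$. The method of this section solves (1) with threshold $\tau$ in*

$$O\Big(\Big(hn^\theta+\sum_{k=1}^nk^{\theta-1}\ell_{[k]}\Big)\log^2n\Big)=O\big(n^\theta(M_{1/\theta}+h)\log^2n\big)$$

*expected operations.*

*Proof* A working set at level $a<N$ has at most $k_0+\dots+k_a\le5k_a$ elements. So a call at any level $a\le N$ costs $O(2^a\log n)$ outside its recursive calls. This includes the counters, if purges are charged to earlier increments. A top-level cycle has $2^{N-a}$ calls at level $a$. Together with the Final Test it costs $O(2^N\log^2n)$, that is, $O(\log^2n)$ per call at level 0. It remains to count the calls at level 0.

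No phase is regarded as $N$-bad, since the top working set contains all variables. If a phase is not $a$-bad, then by Lemma 7.2 any call of the Block Procedure at level $a$ ends it. Such a phase contains at most $2^a$ calls at level 0.

For each phase take the least $a$ for which it is not $a$-bad. If $a>0$, the phase is $(a-1)$-bad. There are at most $13\ell_{[1]}$ phases. By Lemma 7.4, the number of calls at level 0 in all phases together is at most

$$13\ell_{[1]}+\sum_{a<N}2^{a+1}\Big(23h+\frac4{k_a}\sum_{j>k_a/2}\ell_{[j]}\Big).$$

We have $2^N\le2n^\theta$ and $2^a/k_a=k_a^{\theta-1}$. The geometric sum of the numbers $k_a^{\theta-1}$ with $k_a<2j$ is $O(j^{\theta-1})$. Hence the displayed quantity is $O(hn^\theta+\sum_jj^{\theta-1}\ell_{[j]})$.

Once $\mu<10$, the method stops after at most one more top-level cycle, by Lemma 7.3. These counts hold for every outcome of the randomized solver. Lemma 2.2 gives the second form of the bound. ■

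## 8. Conclusion

For problem (1), a few deep variables need not be paid for at the price of the full dimension. With classical linear algebra the cost is, up to logarithmic factors, $\max_kk^3\ell_{[k]}$. With fast matrix multiplication the analogous statement holds apart from the term $hn^\theta\le n^{\theta+1}$. That term pays for discovering the deep variables, and we do not know whether it can be removed.

Two further questions remain. In Corollary 6.4, a variable that is forced to zero counts as having depth $L$. It would be better to charge it only for its depth in the dual system, which would give a useful bound of the same type for exact linear optimization. Finally, we have made no numerical experiments, and the precision that our algorithms require has yet to be analysed.
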